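\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mysection}[1]{\paragraph*{#1 ---}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Sharp Thresholds for Hierarchical Prototype Emergence in Dense Hopfield Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dense Hopfield network that stores the leaves of a tree of correlated patterns can develop energy minima at the unseen ancestors. For $N$ neurons and parent--child correlation $q$, Cowsik and Sriram proved this for any one ancestor when the branching number $K$ is superlinear in $N$ and the depth is below $\frac14\log_{1/q}N$. We determine the phase boundary for this problem, with matching stability and instability theorems. Logarithmic branching suffices, and we find the exact constant. Up to twice the earlier depth, all prototypes and all $M$ stored memories can be made stable at once when $K$ exceeds $2\log(NM)/\log\frac1{1-q^2}$. No energy function built from the leaves does better. At logarithmic depth, the number of examples drops from $N^{\Theta(\log N)}$ to the optimal $N^{\Theta(\log\log N)}$. Finally, the depth $\frac12\log_{1/q}N$ cannot be exceeded with any number of examples and any activation degree.
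\end{abstract}

\maketitle

\mysection{Introduction}
An associative memory stores patterns as local minima of an energy function \cite{hopfield}. In dense associative memories the energy is a polynomial of high degree, which greatly increases the number of patterns that can be stored \cite{krotov}. These energies also have minima that were never stored. When the stored patterns are noisy copies of hidden prototypes, the prototypes can be among the extra minima. This gives a setting in which generalization can be analyzed exactly.

Cowsik and Sriram \cite{cs} studied prototypes arranged in a tree of degree $K$ and depth $h$, of which the network sees only the leaves. Let $N$ be the number of neurons, $n$ the degree of the energy and $q$ the correlation along an edge, and put $L=\log N/\log(1/q)$. Their main theorem says that a given ancestor is stable with probability tending to one when $K$ is slightly superlinear in $N$ and $n,h$ are constant multiples of $L$ with $n>3L/4$ and $h<L/4$. The proof bounds the variance of the energy gap, and so gives a sufficient condition for one prototype at a time.

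Here we answer three questions that this leaves open: 1) Where is the boundary between stability and instability? 2) How many examples are needed to make the whole hierarchy stable at once? 3) How deep can a stable hierarchy be?

We first place these questions among earlier work. Hierarchically correlated patterns have long been studied in quadratic networks \cite{dotsenko,gutfreund}. The emergence of archetypes from one layer of noisy examples has been analyzed by signal-to-noise and statistical-mechanics methods \cite{agliari1,agliari2,benedetti}. Three-level trees in dense networks were treated in Ref.~\cite{cs0}. Among rigorous results, Ref.~\cite{gayrard} constructs mixed minima for independent patterns, and Ref.~\cite{hhl} analyzes a network whose architecture is hierarchical. To our knowledge, Ref.~\cite{cs} gives the strongest previous result for the present model. We take from it the model, the grouping of leaves by distance, and the role of the parameter $Kq^{2n-1}$. Combining exponential tails with a union bound over neurons is classical \cite{mceliece}. Each neuron carries a broadcast process on the tree \cite{ekps}, and our Lemma~\ref{lem:linear} is a weighted binary version of an exponential moment bound of Peres and Roch \cite{pr}.

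\mysection{Model Description}
The root of the tree has $K$ children and every other internal node has $b=K-1$. Each node $v$ carries a pattern $\mathbf g^v\in\{\pm1\}^N$. The root pattern is uniform, and a child copies its parent with each bit flipped independently with a fixed probability $p\in(0,1/2)$. Thus $q=1-2p$. The $M=Kb^{h-1}$ leaf patterns $\boldsymbol\xi^\mu$ define the energy
\begin{equation}\label{eq:energy}
E(\boldsymbol\sigma)=-\sum_{\mu=1}^M(\boldsymbol\xi^\mu\cdot\boldsymbol\sigma)^n,\qquad n\ge2\text{ even}.
\end{equation}
Write $\Delta E_i$ for the change in energy when bit $i$ of a pattern is flipped. The pattern is \emph{stable} if every $\Delta E_i$ is positive, and \emph{unstable} if some $\Delta E_i$ is negative.

\mysection{Phase Boundary and Emergent Minima}
Consider an ancestor at level $0<\ell<h$, and so at height $r=h-\ell$ above the leaves. Its stability is decided by two parameters and a rate function:
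\begin{gather}
\theta=bq^{2n-1},\qquad D=\frac rL+\frac{\ell\log b}{(n-1)\log N},\label{eq:params}\\
I_\ell(\theta)=\sup_{t\ge0}\Big\{-\psi(-t)-\sum_{a=1}^{\ell}\psi(\theta^at)\Big\},\qquad
\psi(t)=\log(\cosh t+q\sinh t).\label{eq:rate}
\end{gather}
Let $n,h=O(\log N)$, as in Ref.~\cite{cs}, and let $K\to\infty$ at any rate. Our main result, Theorem~\ref{thm:main}, says that the ancestor is stable with high probability if
\begin{equation}\label{eq:boundary}
K\,I_\ell(\theta)>\log N\qquad\text{and}\qquad D<\tfrac12,
\end{equation}
and unstable with high probability if either inequality is reversed. Both statements hold outside an arbitrarily small fixed margin around the boundary. The parameters of Ref.~\cite{cs} lie well inside the stable region, since they have $K\gg N$, $\theta\to0$ and $D<1/3$.

The first condition describes a vote. At each neuron the children of the prototype vote with weight one, and the other children of its $a$th ancestor vote with weight $\theta^a$. The vote goes wrong with probability about $e^{-KI_\ell(\theta)}$. The largest value of the rate, approached as $\theta\to0$, is
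\begin{equation}
I_*=\frac12\log\frac1{1-q^2}.
\end{equation}
The critical branching number is then $\log N/I_*$, or about $6.95\log N$ at $p=1/4$. When $K\gg\log N$, the first condition reduces to $\theta+\dots+\theta^\ell<1$.

The second condition concerns accidental overlaps. The prototype has overlap about $Nq^r$ with its own $b^r$ leaves, and overlap of order at least $\sqrt N$ with most of the others. The inequality $D<1/2$ is the same as $b^r(Nq^r)^{n-1}>b^h(\sqrt N)^{n-1}$.

We next ask for all nodes to be stable together, including the root and the stored leaves. For $2\le h\le(\frac12-\epsilon)L$, Theorem~\ref{thm:all} locates the threshold at $KI_*=\log(NM)$, that is, at
\begin{equation}\label{eq:Kall}
K=(1+o(1))\,\frac{\log N+h\log\log N}{I_*}.
\end{equation}
Just above this value, a degree $n=O(\log\log N)$ suffices. Below it, every energy function built from the leaves fails, even one designed with knowledge of the tree. The optimal number of examples is therefore $M=(\log N)^{(1+o(1))h}$, compared with $N^{(1+o(1))h}$ in Ref.~\cite{cs}. In particular, a polynomial budget $M\le N^A$ reaches depth $(A+o(1))\log N/\log\log N$ and no further.

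Lastly, the restriction on the depth cannot be removed. Theorem~\ref{thm:depth} shows that if $h\ge(\frac12+\epsilon)L$, then a prototype of height $\lceil L/2\rceil$ fails to be stable with probability bounded away from zero. This holds for all $K$ and $n$, however fast they grow.

\mysection{Discussion}
Up to depth $L/2$, the energy \eqref{eq:energy} is an asymptotically optimal way to turn hidden prototypes into minima, although it uses neither labels nor the tree. Beyond that depth, neither more data nor a sharper activation restores the hierarchy. Our results concern exact stability under single flips. They do not describe the critical windows or the basins of attraction. It also remains open whether bounded $K$ can produce minima close to the prototypes at logarithmic depth, and whether other activation functions can pass depth $L/2$.

\clearpage
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
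\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
\textbf{\large Supplemental Material}
\end{center}

\section{Gap Formula and Reduction to a Weighted Vote}

This section fixes notation and approximates the energy gap by the vote described in the main text.

\begin{definition}[Broadcast Process]
Take a finite tree with an origin $o$, and let $y^-$ be the neighbor of $y\neq o$ toward $o$. A broadcast process with parameter $\rho$ starts from a given sign $s^o$ and sets $s^y=e_ys^{y^-}$, where the $e_y$ are independent signs of mean $\rho$.
\end{definition}

Throughout, $p$ and $\epsilon\in(0,1/2)$ are fixed, while $K\ge3$, $n$, $h$ and $\ell$ may depend on $N\to\infty$. The positive constants $c,C$ depend only on $p$. Asymptotic notation may depend on any fixed quantity. We write w.h.p.\ for ``with probability $1-o(1)$.'' To prove a limiting statement it suffices to prove it along a further subsequence of any subsequence, and we use this freely.

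Fix a node $v$ of level $\ell$ and height $r$, and put $s_i^x=g_i^xg_i^v$. The \emph{columns} $s_1,\dots,s_N$ are independent broadcast processes with parameter $q$, origin $v$ and $s_i^v=1$. The gap at $\mathbf g^v$ is
\begin{equation}\label{eq:gap}
\Delta E_i=\sum_\mu f(X^\mu)\,s_i^\mu,\qquad X^\mu=\sum_{j\ne i}s_j^\mu,\qquad f(x)=(x+1)^n-(x-1)^n.
\end{equation}
The weights $f(X^\mu)$ are independent of $s_i$. The polynomial $f$ is odd, of degree $n-1$, with nonnegative coefficients.

Let $u_0=v,u_1,\dots,u_\ell$ be the path from $v$ to the root. Let $\cC_a$ be the set of leaves whose lowest common ancestor with $v$ is $u_a$. These leaves are at tree distance $d(v,\mu)=r+2a$ from $v$. If $\ell\ge1$, then $|\cC_0|=b^r$, $|\cC_\ell|=b^h$, and $b^{r+a}/2\le|\cC_a|\le b^{r+a}$. We call $\cO=\cC_1\cup\dots\cup\cC_\ell$ the \emph{outside} leaves.

Let $S_{a,i}$ be the sum of $s_i^x$ over the children $x$ of $u_a$ that are off the path. It has between $K-2$ and $K$ terms. If $v$ is a leaf, set $S_{0,i}=bq$ instead. Define
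\begin{equation}
G_i=\frac{\Delta E_i}{2n(Nq^r)^{n-1}(bq)^{r-1}},\qquad
\Gamma_i=\sum_{a=0}^\ell\theta^aS_{a,i},\qquad
\Xi^2=\sum_{a=0}^\ell\theta^{2a}.
\end{equation}
The votes $\Gamma_1,\dots,\Gamma_N$ are i.i.d.

\begin{theorem}[Approximate Energy Gap]\label{thm:approx}
Suppose $K\to\infty$, $n,h=O(\log N)$, $\log K=O(\log^2N)$ and $D\le\frac12-\epsilon$. For each fixed $\gamma>0$, uniformly over the levels $0\le\ell\le h$ that satisfy this bound on $D$,
\begin{equation}
\PP\big(|G_i-\Gamma_i|>\gamma K\Xi\big)\le e^{-\omega(K)}+e^{-N^\epsilon/3}.
\end{equation}
\end{theorem}

For $\ell\ge1$, the bound on $\log K$ follows from the other assumptions. The proof uses one helper lemma.

\begin{lemma}[Linear Forms]\label{lem:linear}
Let $s$ be a broadcast process with parameter $\rho\in\{q,q^2\}$, and let $Z=\sum_xw_xs^x$ with real $w_x$. Put $A_y=\sum_xw_x\rho^{d(x,y)}$, summed over those $x$ whose path to $o$ contains $y$. Then
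\begin{equation}\label{eq:mart}
Z=A_os^o+\sum_{y\ne o}A_y\big(s^y-\rho s^{y^-}\big).
\end{equation}
The part of the last sum over any set $Y$ of nodes exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sum_{y\in Y}A_y^2))$. Moreover,
\begin{equation}\label{eq:pz}
\|Z\|_4\le C\|Z\|_2,\qquad \PP\big(|Z|\ge\tfrac12\|Z\|_2\big)\ge c.
\end{equation}
\end{lemma}

\begin{proof}
Telescoping along the path from $o$ to each $x$ gives \eqref{eq:mart}. Reveal the nodes in order of distance from $o$. The summands are martingale differences with conditional range $2|A_y|$ and conditional variance $(1-\rho^2)A_y^2$. The tail bound is the Azuma--Hoeffding inequality. Integrating it gives $\|Z-\EE Z\|_4^2\le C\sum_{y\neq o}A_y^2\le C\operatorname{Var}Z$, and hence the first part of \eqref{eq:pz}. The second part is the Paley--Zygmund inequality for $Z^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
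We have $\log M=O(\log^3N)$. By Hoeffding's inequality, except with probability $e^{-N^\epsilon/3}$, every leaf satisfies
$|X^\mu-Nq^{d(v,\mu)}|\le N^{(1+\epsilon)/2}-1$. Condition on such values of $X^\mu$. By the mean value theorem, for $\mu\in\cC_a$,
\[
\frac{f(X^\mu)}{2n(Nq^r)^{n-1}}=q^{2a(n-1)}+\delta_\mu,\qquad
|\delta_\mu|\le\alpha_a:=(q^{2a}+\eta)^{n-1}-q^{2a(n-1)},
\]
where $\eta=N^{(\epsilon-1)/2}q^{-r}$. The assumption on $D$ says that $\eta\le N^{-\epsilon/2}b^{-\ell/(n-1)}$.

If $\eta\le N^{-\epsilon/4}q^{2a}$, then $(bq)^a\alpha_a\le2nN^{-\epsilon/4}\theta^a$. Otherwise
$(bq)^a\alpha_a\le b^\ell(2N^{\epsilon/4}\eta)^{n-1}\le2N^{-\epsilon/4}$. Hence, for large $N$,
\[
\delta:=\sum_{a=0}^\ell(bq)^a\alpha_a\le N^{-\epsilon/5}\,\Xi .
\]

Condition also on $s_i^{u_0},\dots,s_i^{u_\ell}$. Deleting the edges of the path leaves independent broadcast processes with origins $u_a$. Each has at most $Kb^{j-1}$ nodes at depth $j\ge1$. We apply \eqref{eq:mart} in each of them to the two parts of
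\[
G_i=(bq)^{1-r}\sum_a\sum_{\mu\in\cC_a}\big(q^{2a(n-1)}+\delta_\mu\big)s_i^\mu .
\]

In the first part, a node at depth $j\ge1$ below $u_a$ has $A_y=\theta^a(bq)^{1-j}$. The terms of depth $0$ and $1$ add up to exactly $\Gamma_i$. The remaining terms have
$\sum A_y^2\le\Xi^2K\sum_{j\ge2}(bq^2)^{1-j}\le C\Xi^2$.

In the second part, the terms of depth $0$ total at most $K\delta=o(K\Xi)$ in absolute value. The other terms have $|A_y|\le(bq)^a\alpha_a(bq)^{1-j}$, so that $\sum A_y^2\le CK\delta^2$.

The increments from the different subtrees together form a martingale. The Azuma--Hoeffding inequality therefore bounds the conditional probability of $|G_i-\Gamma_i|>\gamma K\Xi$ by
$2e^{-c\gamma^2K^2}+2e^{-c\gamma^2KN^{2\epsilon/5}}=e^{-\omega(K)}$.
\end{proof}

\section{Tail Exponent and Stability}

\subsection{The Rate Function}

The function $\psi$ is the logarithmic moment generating function of a sign with mean $q$. It satisfies $|\psi(t)|\le|t|$ and $qt\le\psi(t)\le qt+t^2/2$. For $t\ge0$ it is increasing and $\psi(-t)\le\psi(t)$. The maximum of $-\psi(-t)$ is $I_*$, attained at $t_0=\operatorname{artanh}q$. It follows that the supremum in \eqref{eq:rate} is attained in $[0,t_0]$, and that $I_\ell$ is nonincreasing. With $\Theta=\sum_{a=1}^\ell\theta^a$, these bounds give
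\begin{equation}\label{eq:Ifacts}
I_*-t_0\Theta\le I_\ell(\theta)\le I_*,\qquad
I_\ell(\theta)=0\ \text{ if }\Theta\ge1,\qquad
I_\ell(\theta)\ge\tfrac14q^2(1-\Theta)^2\ \text{ if }\Theta<1.
\end{equation}

\begin{lemma}[Tail of the Gap]\label{lem:tail}
Under the assumptions of Theorem~\ref{thm:approx}, if $\Theta\le1$, then uniformly in $\ell$,
\[
\PP(\Delta E_i\le0)\le e^{-K(I_\ell(\theta)-o(1))}+e^{-N^\epsilon/3}.
\]
\end{lemma}

\begin{proof}
Given the signs on the path, the terms of $\Gamma_i$ are independent. For $0\le t\le t_0$, each term of $S_{0,i}$ contributes $\psi(-t)$ to the conditional value of $\log\EE e^{-t\Gamma_i}$. Each term of $S_{a,i}$ with $a\ge1$ contributes $\psi(\pm\theta^at)\le\psi(\theta^at)$. Hence
\[
\log\EE e^{-t\Gamma_i}\le K\Big[\psi(-t)+\sum_{a=1}^\ell\psi(\theta^at)\Big]+C.
\]
This also holds when $v$ is a leaf, because $-qt\le\psi(-t)$. Since $\Xi\le2$, Markov's inequality gives
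$\PP(\Gamma_i\le\gamma K\Xi)\le\exp(-KI_\ell(\theta)+2t_0\gamma K+C)$. Apply Theorem~\ref{thm:approx} with arbitrarily small $\gamma$.
\end{proof}

\subsection{A Single Prototype: $0<\ell<h$}

\begin{theorem}[Phase Boundary for Ancestor Prototypes]\label{thm:main}
Let $K\to\infty$ and $n,h=O(\log N)$. Let $v$ be a node of level $0<\ell<h$, and define $\theta$, $D$ and $I_\ell$ by \eqref{eq:params} and \eqref{eq:rate}.
\begin{enumerate}
\item[(a)] If $D\le\frac12-\epsilon$ and $KI_\ell((1+\epsilon)\theta)\ge(1+\epsilon)\log N$, then $\mathbf g^v$ is stable w.h.p.
\item[(b)] If $D\le\frac12-\epsilon$ and $KI_\ell((1-\epsilon)\theta)\le(1-\epsilon)\log N$, then $\mathbf g^v$ is unstable w.h.p.
\item[(c)] If $D\ge\frac12+\epsilon$, then $\mathbf g^v$ is unstable w.h.p.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Sec.~\ref{sec:ab}. For (c) we may assume that either $\ell=o(\log N)$ or $\log N=O(\ell)$. These two cases are treated in Secs.~\ref{sec:small} and~\ref{sec:large}.

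\subsection{The Whole Hierarchy: $0\le\ell\le h$}

\begin{theorem}[Optimal Branching]\label{thm:all}
Let $h\ge2$.
\begin{enumerate}
\item[(a)] Suppose $h\le(\frac12-\epsilon)L$, $KI_*\ge(1+\epsilon)\log(NM)$, and $1+\log_{1/q}b\le n=O(\log N)$. Then w.h.p.\ the patterns at all nodes of the tree are simultaneously stable.
\item[(b)] Suppose $M\to\infty$ and $KI_*\le(1-\epsilon)\log(NM)$. Replace \eqref{eq:energy} by any energy function determined by the tree and the leaf patterns. Then w.h.p.\ some prototype of level $h-1$ is not stable.
\end{enumerate}
\end{theorem}

\begin{theorem}[Maximal Depth]\label{thm:depth}
Let $h\ge(\frac12+\epsilon)L$, and let $K\ge3$ and the even degree $n\ge2$ depend on $N$ in any way. For the energy \eqref{eq:energy} and a node $v$ of height $\lceil L/2\rceil$,
\[
\limsup_{N\to\infty}\PP(\mathbf g^v\text{ is stable})\le1-c .
\]
\end{theorem}

The proofs are in Secs.~\ref{sec:all} and~\ref{sec:depth}.

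\section{Additional Proofs and Derivations}

The instability proofs share a few tools. First, let $\ell\ge1$ and let $\tau_i=s_i^{u_1}$ be the noise on the edge above $v$. A linear form $Z$ in $s_i$ that involves only nodes outside the subtree of $v$ equals $\tau_iZ'$, with $Z'$ independent of $\tau_i$. Therefore
\begin{equation}\label{eq:flip}
\PP(Z\le-t)\ge p\,\PP(|Z|\ge t)\qquad(t>0).
\end{equation}

Second, for a set $B$ of $k\geq1$ neurons, the product $s_B=\prod_{j\in B}s_j$ is a broadcast process with parameter $q^k$. For a vector $w$ indexed by the leaves, define the norm
\begin{equation}
\|w\|_{(k)}^2=\EE\Big(\sum_\mu w_\mu s_B^\mu\Big)^2=\sum_{\mu,\nu}w_\mu w_\nu q^{kd(\mu,\nu)}.
\end{equation}
If $|w_\mu|\le w'_\mu$ for all $\mu$ and $k\ge k'$, then $\|w\|_{(k)}\le\|w'\|_{(k')}$.

Third, we use two standard consequences of hypercontractivity \cite{od}.
\begin{enumerate}
\item[(H1)] A polynomial $Q$ of degree at most $n$ in i.i.d.\ signs with mean in $[0,q]$ satisfies $\|Q\|_2\le C^n\|Q\|_1$.
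\item[(H2)] Let $x,y$ be uniform points of a discrete cube whose coordinate pairs are independent with correlation $\rho\in[0,1]$. Then $\PP(x\in A,\,y\in A)\le\PP(x\in A)^{2/(1+\rho)}$ for every set $A$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}\label{sec:ab}

\begin{proof}[Proof of (a)]
Since $I_\ell((1+\epsilon)\theta)>0$, Eq.~\eqref{eq:Ifacts} gives $\Theta\le1/(1+\epsilon)$. So $I_\ell(\theta)$ is bounded away from zero. Lemma~\ref{lem:tail} then gives $\PP(\Delta E_i\le0)\le N^{-1-\epsilon+o(1)}$. Take a union bound over $i$.
\end{proof}

\begin{proof}[Proof of (b)]
It suffices to find a fixed $\gamma>0$ for which $\pi=\PP(\Gamma_i<-\gamma K\Xi)$ satisfies
\begin{equation}\label{eq:goal}
\pi\ge e^{-O(K)}\qquad\text{and}\qquad N\pi\to\infty .
\end{equation}
Indeed, by independence, w.h.p.\ at least $N\pi/2$ neurons then have $\Gamma_i<-\gamma K\Xi$. By Theorem~\ref{thm:approx}, the expected number with $|G_i-\Gamma_i|>\gamma K\Xi$ is $o(N\pi)$. So w.h.p.\ some $G_i$ is negative.

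Suppose first that $\Xi\to\infty$. All correlations are nonnegative, so $\|\Gamma_i-S_{0,i}\|_2^2\ge q^2(K-2)^2(\Xi^2-1)$. By \eqref{eq:pz} and \eqref{eq:flip}, we have $\Gamma_i-S_{0,i}\le-cK\Xi$ with probability at least $c$. Since $|S_{0,i}|\le K$, this proves \eqref{eq:goal}.

Otherwise we may assume that $\Xi$ is bounded, $\theta\to\bar\theta<\infty$ and $\ell\to\bar\ell\in\mathbb N\cup\{\infty\}$. If $\bar\ell=\infty$, then $\bar\theta<1$. In either case the sequence $(\theta^a\one_{a\le\ell})_{a\ge1}$ converges to $(\bar\theta^a\one_{a\le\bar\ell})_{a\ge1}$ in the sum norm. Let
\[
\zeta=e_0-\sum_{a=1}^{\bar\ell}\bar\theta^ae_a,\qquad R(x)=\sup_{t\ge0}\{tx-\log\EE e^{-t\zeta}\},
\]
where the $e_a$ are independent signs of mean $q$. Then $R(0)=\lim I_\ell(\theta)$. The essential infimum of $\zeta$ is at most $-1$. So the convex function $R$ is finite on $(-\infty,1)$, and is continuous at $0$.

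Fix a small $x>0$ and a finite $A\in[1,\bar\ell]$ with $\sum_{A<a\le\bar\ell}\bar\theta^a\le x/4$. The event $s_i^{u_1}=\dots=s_i^{u_A}=-1$ has probability $p(1-p)^{A-1}$. On this event,
\[
\Gamma_i\le\zeta_1+\dots+\zeta_{K-2}+(x/2+o(1))K .
\]
Here $\zeta_k$ uses the edge noise of the $k$th off-path child of $u_a$ for $a\le A$, and fresh signs for $a>A$. The $\zeta_k$ are independent copies of $\zeta$, and are independent of the event. Take $\gamma=x/(3\sup\Xi)$. Cram\'er's theorem gives
\[
\pi\ge p(1-p)^{A-1}\,\PP(\zeta_1+\dots+\zeta_{K-2}\le-xK)\ge e^{-K(R(2x)+o(1))}.
\]
If $\EE\zeta<0$, choose $x<|\EE\zeta|$. The law of large numbers then bounds $\pi$ away from zero.

If $\EE\zeta\ge0$, then $\lim\Theta\le1$. By \eqref{eq:Ifacts}, $I_\ell((1-\epsilon)\theta)$ is bounded away from zero, so the hypothesis forces $K=O(\log N)$. It also gives $KI_\ell(\theta)\le(1-\epsilon)\log N$. For small enough $x$ we obtain $\pi\ge N^{-1+\epsilon/2}$. Thus \eqref{eq:goal} holds in all cases.
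\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c) near the Root}\label{sec:small}

\begin{proof}
Assume $\ell=o(\log N)$. Let $W(y)=\EE_yf(X)$, where $X$ is a sum of $N-1$ independent signs of mean $y$. Put $\bar w_\mu=W(q^{d(v,\mu)})>0$ and $V=\|\bar w\|_{(1)}$. We will show that
\begin{equation}\label{eq:twoclaims}
\|\bar w\one_{\cC_0}\|_{(1)}=o(V),\qquad
\Big\|\Delta E_i-\sum_\mu\bar w_\mu s_i^\mu\Big\|_2=o(V).
\end{equation}
Granting this, $\Delta E_i$ differs from $T_i=\sum_{\mu\in\cO}\bar w_\mu s_i^\mu$ by $o(V)$ in $L^2$. The $T_i$ are i.i.d., and $\PP(T_i\le-V/3)\ge c$ by \eqref{eq:pz} and \eqref{eq:flip}. For fixed $k$, one of the first $k$ gaps is therefore negative with probability at least $1-(1-c)^k-o(1)$. Since $k$ is arbitrary, the result follows.

Two formulas for $W$ will be used. On signs we have $f(\sum_jz_j)=\sum_{|B|<n}c_{|B|}z_B$ with all $c_k\ge0$. With $\beta=\operatorname{artanh}y$,
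\begin{equation}\label{eq:W}
W(y)=\sum_Bc_{|B|}y^{|B|}=\frac{\EE_0[f(X)\sinh\beta X]}{(\cosh\beta)^{N-1}} .
\end{equation}

\emph{The first claim.} Grouping pairs of leaves by their common ancestor gives
$\|\one_{\cC_0}\|_{(1)}^2\le\sum_{j=0}^rb^{2r-j}q^{2(r-j)}\le2(bq)^{2r}$. Also $\|\one_{\cC_1}\|_{(1)}\ge\frac12(bq)^{r+1}$. So it suffices to show that $W(q^r)/W(q^{r+2})=o(b)$.

If $r<(1+\epsilon)L/2$, the assumption on $D$ gives $\ell\log b\ge\frac\epsilon2(n-1)\log N$, and hence $n=o(\log b)$. The first formula in \eqref{eq:W} bounds the ratio by $q^{-2n}=b^{o(1)}$.

If $r\ge(1+\epsilon)L/2$, both arguments satisfy $y\le N^{-(1+\epsilon)/2}$. Use the second formula together with
\[
\beta Xf(X)\le f(X)\sinh\beta X\le\beta Xf(X)\cosh\beta X .
\]
When $|X|\le N^{1/2+\epsilon/4}$, we have $\cosh\beta X=1+o(1)$. The complementary event has probability at most $2\exp(-N^{\epsilon/2}/2)$. Since $Xf(X)\le N^{n+1}$ and $\EE_0\cosh^2\beta X\le2$, the Cauchy--Schwarz inequality shows that it contributes $o(\beta)$. Finally, $\EE_0[Xf(X)]\ge1$ and $(\cosh\beta)^{N-1}\to1$. Thus $W(y)=(1+o(1))\,y\,\EE_0[Xf(X)]$, and the ratio tends to $q^{-2}$.

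\emph{The second claim.} By \eqref{eq:gap}, the square of the second norm in \eqref{eq:twoclaims} is
\begin{equation}\label{eq:cov}
\sum_{\mu,\nu}\operatorname{Cov}\big(f(X^\mu),f(X^\nu)\big)\,q^{d(\mu,\nu)} .
\end{equation}
Let $\lambda$ be the number of edges shared by the paths from $v$ to $\mu$ and to $\nu$. Then
$\EE[s_B^\mu s_{B'}^\nu]=\EE[s_B^\mu]\,\EE[s_{B'}^\nu]\,q^{-2\lambda|B\cap B'|}$. It follows that
\[
\EE[f(X^\mu)f(X^\nu)]=\bar w_\mu\bar w_\nu\,\EE\,q^{-2\lambda|B\cap B'|},
\]
where $B,B'$ are independent random sets of size less than $n$ with permutation-invariant laws. A union bound gives $\PP(|B\cap B'|\ge k)\le(n^2/(N-1))^k$. If $\lambda\le L/4$, then $q^{-2\lambda}\le\sqrt N$, and the last expectation is $1+o(1)$ uniformly. These pairs contribute $o(V^2)$ to \eqref{eq:cov}.

If $\lambda>L/4$, then $\mu$ and $\nu$ lie in one class $\cC_a$ and have a common ancestor at least $L/5$ levels below $u_a$. That class contains at most $2|\cC_a|^2b^{-L/5}$ such pairs. Pairing the values $X$ and $-X$ gives
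$W(y)=\EE_y[|f(X)|\tanh(\beta|X|)]\ge y\,\EE_y|f(X)|$. So (H1) yields $\|f(X^\mu)\|_2\le C^nq^{-2h}\bar w_\mu$. On the other hand,
$V^2\ge q^{2h}\sum_a|\cC_a|^2W(q^{r+2a})^2$. These pairs therefore contribute at most
\[
2C^{2n}q^{-6h}b^{-L/5}\,V^2=N^{O(1)}b^{-L/5}\,V^2=o(V^2),
\]
because $b\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c) Far from the Root}\label{sec:large}

In this regime the weights need not concentrate. We use instead the couplings between pairs of neurons, whose weights are all positive. Fix an integer $m\ge2$, and from now on let
\[
X^\mu=\sum_{j>m}s_j^\mu,\qquad\phi(x)=(|x|+m)^n .
\]

\begin{lemma}[Outside Leaves Dominate]\label{lem:dom}
Let $K\to\infty$ and $h+\log N=O(\ell)$. Assume either (i) $r\ge L/2$, with $n$ arbitrary, or (ii) $r<L/2$, $n=O(\log N)$ and $D\ge\frac12+\epsilon$. Then w.h.p.
\[
\sum_{\mu\in\cC_0}\phi(X^\mu)\le e^{-\omega(\ell)}\sum_{\mu\in\cC_\ell}\phi(X^\mu).
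\]
\end{lemma}

\begin{proof}
(i) Let $P_t$ be the probability that a sum of $N-m$ uniform signs is at least $t$. Let $t_*\ge0$ be the largest integer with $P_{t_*}\ge b^{-r-\ell/2}$. Write $\phi(x)=\sum_{t=0}^{|x|}\phi_t$ with $\phi_t\ge0$, and put $\Phi=\sum_{t=0}^{t_*}\phi_tP_t$.

Consider $\mu\in\cC_0$, and fix a constant $\alpha\ge4h/\ell$. The density of $(s_j^\mu)_{j>m}$ with respect to the uniform law has $L^\alpha$ norm at most $\cosh(\alpha q^r)^{N/\alpha}\le e^{\alpha/2}$, since $Nq^{2r}\le1$. H\"older's inequality gives $\PP(|X^\mu|\ge t)=O(P_t^{1-1/\alpha})$. This is $O(b^{\ell/4}P_t)$ for $t\le t_*$, and $O(b^{-r-\ell/4})$ for $t=t_*+1$. So w.h.p.\ no leaf of $\cC_0$ has $|X^\mu|>t_*$. Markov's inequality then shows that w.h.p.
\begin{equation}\label{eq:own}
\sum_{\mu\in\cC_0}\phi(X^\mu)\le b^{r+\ell/2}\Phi .
\end{equation}

Next, let $\mathcal N_t$ count the leaves of $\cC_\ell$ with $X^\mu\ge t$. Then $\sum_{\cC_\ell}\phi(X^\mu)\ge\sum_{t=0}^{t_*}\phi_t\mathcal N_t$. The root signs $s_j^{u_\ell}$ are independent with nonnegative mean, and broadcasting is monotone. Replacing them by uniform signs therefore makes the last sum stochastically smaller, and we make this replacement. Now $\EE\mathcal N_t=b^hP_t$.

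For $t\le t_*$, we have $H:=\log(1/P_t)\le\min\{N,(h-\ell/2)\log b\}$. Two leaves whose lowest common ancestor has height $j$ have correlation $q^{2j}$. By (H2),
\[
\frac{\operatorname{Var}\mathcal N_t}{(\EE\mathcal N_t)^2}\le\sum_{j=0}^hb^{j-h}\Big(e^{\min\{1,2q^{2j}\}H}-1\Big).
\]
A term with $j\le\ell/4$ is at most $b^{-\ell/4}$. A term with $\ell/4<j<h-\ell/2$ is at most $b^{-\ell/2+2hq^{\ell/2}}\le b^{-\ell/4}$. For $j\ge h-\ell/2$, the exponent is at most $2Nq^{2r+\ell}\le2q^\ell$. The sum is thus $o(1)$, uniformly in $t\le t_*$. By the triangle inequality in $L^2$ and Chebyshev's inequality, w.h.p.\ $\sum_{t=0}^{t_*}\phi_t\mathcal N_t\ge b^h\Phi/2$. With \eqref{eq:own}, the ratio of the two sums in the lemma is at most $2b^{-\ell/2}$.

(ii) Put $x=\frac12-\frac rL\in(0,\frac12]$. For $\mu\in\cC_0$, Hoeffding's inequality gives
$\||X^\mu|+m\|_n=O(\sqrt n\,N^{1/2+x})$. By Markov's inequality, w.h.p.\ the sum over $\cC_0$ is at most $Nb^r[O(\sqrt n\,N^{1/2+x})]^n$.

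For $\mu\in\cO$, every atom of $X^\mu$ has mass $O(N^{-1/2})$. So w.h.p.\ at least half of $\cC_\ell$ has $|X^\mu|\ge\sqrt N/\log N$. The ratio of the two sums is then at most
\[
N^2b^{-\ell}N^{(x+\epsilon/2)(n-1)}\le N^2b^{-\epsilon\ell/2}=e^{-\omega(\ell)} .
\]
The inequality uses $b^\ell\ge N^{(x+\epsilon)(n-1)}$, which restates the assumption on $D$.
\end{proof}

We now expand the energy in the first $m$ neurons. For signs $z_1,\dots,z_m$, write
$(x+z_1+\dots+z_m)^n=\sum_{B\subseteq[m]}F_{|B|}(x)z_B$. Then $F_k=0$ for $k>n$, and otherwise
\begin{equation}\label{eq:F}
|F_k(x)|\le n^k(|x|+m)^{n-k},\qquad F_2(x)\ge2^{-m}(|x|+m)^{n-2}.
\end{equation}
The first bound is the mean value theorem applied $k$ times. For the second, $F_2(x)$ is the average of $\frac14[(y+2)^n-2y^n+(y-2)^n]$ over $y=x+z_3+\dots+z_m$. Comparing binomial coefficients shows that this expression is at least $(y+2)^{n-2}+(y-2)^{n-2}\ge(|y|+2)^{n-2}$. One choice of the signs has $|y|+2=|x|+m$.

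Define
\[
Z_B=\sum_{\mu\in\cO}F_{|B|}(X^\mu)s_B^\mu,\qquad\Lambda=\|F_2(X)\one_\cO\|_{(2)}>0 .
\]
Given $X=(X^\mu)_\mu$, each $Z_{\{i,j\}}$ has $L^2$ norm $\Lambda$. Since $|X^\mu|+m\le N$, Eq.~\eqref{eq:F} gives
$\Lambda\ge q^{2h}2^{-m}N^{-2}\sum_{\cC_\ell}\phi(X^\mu)$. Under the assumptions of Lemma~\ref{lem:dom}, it follows that w.h.p.\ over $X$, for all $i\le m$,
\begin{equation}\label{eq:expand}
\Delta E_i=2\sum_{B\ni i}Z_B+U_i,\qquad|U_i|\le\sum_{\mu\in\cC_0}\phi(X^\mu)=o(\Lambda).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) when $\log N=O(\ell)$]
Lemma~\ref{lem:dom} applies, so \eqref{eq:expand} holds. We first discard the terms with $|B|\ge3$. Put $\varphi=(N^{1/4}+m)^{n-2}$. Treating $|x|\ge N^{1/4}$ and $|x|<N^{1/4}$ separately in \eqref{eq:F}, we get
\[
|F_k(x)|\le N^{-1/5}\big(F_2(x)+\varphi\big)\qquad(3\le k\le m).
\]
Let $\mathcal S$ be the set of outside leaves with $|X^\mu|<N^{1/4}$. Each outside leaf belongs to $\mathcal S$ with probability $O(N^{-1/4})$, so $\EE\|\one_{\mathcal S}\|_{(2)}^2=o(\|\one_\cO\|_{(2)}^2)$. Hence w.h.p.
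\[
\Lambda\ge2^{-m}\varphi\,\|\one_{\cO\setminus\mathcal S}\|_{(2)}\ge2^{-m-1}\varphi\,\|\one_\cO\|_{(2)} .
\]
Condition on an $X$ for which this bound and \eqref{eq:expand} hold. By monotonicity of the norms, $\|Z_B\|_2=o(\Lambda)$ whenever $|B|\ge3$.

Now take $m=k+k^6$ for a large fixed integer $k$. For $i\le k$, set
\[
T_i=Z_{\{i\}}+\sum_{k<j\le m}Z_{\{i,j\}} .
\]
For large $N$ we have $\|\frac12\Delta E_i-T_i\|_2\le k\Lambda$. So, except with probability $1/k$,
\begin{equation}\label{eq:Ti}
|\tfrac12\Delta E_i-T_i|<k^2\Lambda\qquad\text{for all }i\le k .
\end{equation}

Let $\varsigma_i^2=\EE[Z_{\{i,m\}}^2\mid s_i]$. Then $\EE\varsigma_i^2=\Lambda^2$. By \eqref{eq:pz} with $\rho=q^2$, also $\EE\varsigma_i^4\le\EE Z_{\{i,m\}}^4\le C\Lambda^4$. The event $\mathcal A_i=\{\varsigma_i\ge\Lambda/2\}$ therefore has probability at least some $c_1>0$ that depends only on $p$.

Given $s_i$, the $k^6$ variables $Z_{\{i,j\}}$ in $T_i$ are i.i.d. Their variance is at least $(1-q^2)\varsigma_i^2$, because each contains the independent factor $\tau_j$. Their third absolute moment is at most $C\varsigma_i^3$ by \eqref{eq:pz}. The Berry--Esseen theorem gives
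\[
\PP\big(\mathcal A_i\cap\{|T_i|<k^2\Lambda\}\big)\le C/k .
\]
Let $\mathcal F$ be generated by the columns $s_j$ with $k<j\le m$. Given $\mathcal F$, the variables $T_1,\dots,T_k$ are i.i.d.\ linear forms in the outside leaves. The event $\mathcal A_i$ is independent of $\mathcal F$. By Markov's inequality, except with probability $C/k$, we have $\PP(|T_i|\ge k^2\Lambda\mid\mathcal F)\ge c_1/2$. Eq.~\eqref{eq:flip} then gives $\PP(T_i\le-k^2\Lambda\mid\mathcal F)\ge pc_1/2$.

Combining this with \eqref{eq:Ti}, some gap is negative with probability at least
$1-C/k-(1-pc_1/2)^k-o(1)$. Let $N\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}\label{sec:all}

\begin{proof}[Proof of (a)]
The assumptions give $K\to\infty$, $\log K=O(\log N)$ and $bq^{n-1}\le1$. Hence $\theta\le1/b$, and $D\le h/L\le\frac12-\epsilon$ at every level. By \eqref{eq:Ifacts}, $I_\ell(\theta)\to I_*$ uniformly in $\ell$. The tree has at most $2M$ nodes. Lemma~\ref{lem:tail} bounds the probability that any gap at any node is nonpositive by
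$2NM\big(e^{-K(I_*-o(1))}+e^{-N^\epsilon/3}\big)=o(1)$.
\end{proof}

For (b), let $x$ be a node that is neither the root nor a leaf. Call neuron $i$ \emph{tied at $x$} if the $i$th bits of the children of $x$ sum to $-1$, $0$ or $1$.

\begin{lemma}[Tied Neurons]\label{lem:tie}
Fix a level $0<\ell<h$ and any energy function determined by the tree and the leaf patterns. The ties at this level are independent over nodes and neurons, and each has probability at least $e^{-bI_*}/K$. Given the patterns at all other levels, the nodes of level $\ell$ are stable independently, and a node with a tied neuron is stable with probability at most $1-p^2$.
\end{lemma}

\begin{proof}
Different ties depend on disjoint sets of edge noises. Each has probability at least
\[
\binom b{\lfloor b/2\rfloor}p^{\lfloor b/2\rfloor}(1-p)^{\lceil b/2\rceil}\ge\frac{(4p(1-p))^{b/2}}{b+1}=\frac{e^{-bI_*}}K .
\]
Given the other levels, the energy and the ties are fixed, and all bits at level $\ell$ are independent. At a tied bit, the parent and the children each contribute a factor of at most $(1-p)/p$ to the odds. So each value of the bit has probability at least $p^2$. Two states that differ in one bit cannot both be stable. Once the other bits of the node are fixed, at least one value of the tied bit therefore gives a pattern that is not stable.
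\end{proof}

\begin{proof}[Proof of (b)]
Level $h-1$ has $M/b\ge\sqrt M$ nodes. The number $Q$ of them with a tied neuron is binomial. Its mean is at least
\[
\frac M{2b}\min\Big\{1,\frac{Ne^{-bI_*}}K\Big\}\ge\frac12\min\Big\{\sqrt M,\frac{(NM)^\epsilon}{K^2}\Big\}.
\]
This diverges, because $K=O(\log(NM))$. By Lemma~\ref{lem:tie}, the whole level is stable with probability at most $\EE(1-p^2)^Q\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}\label{sec:depth}

\begin{proof}
We may assume that $K$ is bounded or that $K\to\infty$. If $K$ is bounded, then w.h.p.\ $v$ has a tied neuron. Lemma~\ref{lem:tie} bounds the probability of stability by $1-p^2+o(1)$.

Let $K\to\infty$. Since $r=\lceil L/2\rceil$ and $h\ge(\frac12+\epsilon)L$, we have $h+\log N=O(\ell)$. So Lemma~\ref{lem:dom}(i) applies, with no restriction on $n$. Take $m=2$ and condition on an $X$ for which \eqref{eq:expand} holds. Then
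\[
\Delta E_1=2\tau_1Z'+2\tau_1\tau_2Z''+o(\Lambda),
\]
where $Z'=\tau_1Z_{\{1\}}$ and $Z''=\tau_1\tau_2Z_{\{1,2\}}$ are jointly independent of $(\tau_1,\tau_2)$. By \eqref{eq:pz} with $\rho=q^2$, we have $|Z''|\ge\Lambda/2$ with probability at least $c$. Given $Z'$ and $Z''$, the signs $\tau_1,\tau_2$ make both main terms nonpositive with probability at least $p^2$. Hence $\PP(\Delta E_1<0)\ge cp^2-o(1)$.
\end{proof}

\end{document}
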